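# The four-split estimator of risk premia: a short proof by repeated measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anatolyev and Mikusheva showed that their four-split estimator of risk premia is consistent and supports conventional inference when some observed factors are weak and some strong factors are missing. This paper gives a short, self-contained proof. An exact change of regressors turns each of the four regressions into a classical errors-in-variables regression, with a coefficient vector common to all four. One identity then gives the rates, the mixed gaussian limit and the validity of the standard errors. The numbers of assets and periods may grow at any relative rate. The original proof uses several conditions that its statement omits. They are made explicit here, and two examples show that the inference result is false without the omitted independence condition.

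**Key words:** risk premia, weak factors, missing factors, sample splitting, errors in variables.

**JEL classification codes:** C33, C38, C58, G12.

## 1 Introduction

Risk premia in linear factor models are usually estimated by regressing average returns on estimated betas (Fama and MacBeth, 1973; Shanken, 1992). This breaks down when some betas are no larger than their estimation errors, and a factor left in the error term adds an omitted-variable bias. Anatolyev and Mikusheva (2022), henceforth AM, address both problems by splitting the sample into four parts and averaging four instrumental variables regressions.

Their main result consists of their Theorem 2, on consistency, and their Theorem 3, on inference. The original proof draws on five statements of a supplementary lemma. It introduces a separate random nuisance coefficient for each regression, computes the random limits of the design matrices, and expands a stacked sandwich formula term by term.

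The proof below starts from the observation that a pair of sub-samples measures the *entire* vector of normalized loadings: strong, weak and missing. After a linear change that leaves the estimator intact, the regressor is that vector plus idiosyncratic noise. The three kinds of factors then need no separate treatment, and the limits of the weighting matrices need not be computed. The supplementary lemma is replaced by one orthogonality argument, and the variance estimator is handled by one norm bound.

All conclusions of AM's two theorems are obtained, under the conditions their proof uses. These exceed the conditions printed in their statements, and the differences are listed in Sections 2.2 and 4. Some such repair is unavoidable, since Section 4 gives counterexamples to the literal wording of their Theorem 3. Numbering and comments on wording refer to the arXiv version of AM.

Several ingredients are borrowed. The vector $\xi_i$ below, and the fact that the scores are linear in it, come from AM. So does the device of exploiting independence over time rather than across assets; see also Anatolyev and Mikusheva (2021). Instrumental variables for mismeasured regressors go back to Reiersøl and Geary (see Aldrich, 1993). Split-sample estimators appear in Angrist and Krueger (1995) and, in asset pricing, in Jegadeesh et al. (2019) and Kong (2023). Andrews (2005) studies mixed gaussian limits caused by common shocks. I know of no proof for the four-split estimator other than AM's.

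Section 2 sets out the model, Section 3 treats consistency, and Section 4 treats inference. Appendix A contains all proofs.

On notation: $(a;b)$ stacks two column vectors, and $\langle a,b\rangle=N^{-1}\sum_{i=1}^N a_ib_i'$. Matrix square roots are symmetric. Limits are taken as $N,T\to\infty$. Identities involving inverses hold with probability approaching one.

## 2 Setup and assumptions

### 2.1 Model

Excess returns satisfy
$$r_{it}=\lambda'\beta_i+(F_t-EF_t)'\beta_i+v_t'\mu_i+e_{it},\qquad i\le N,\ t\le T. \tag{1}$$
There are $k_F=k_1+k_2$ observed factors $F_t$, of which the last $k_2$ are weak, and $k_v\le k_F$ missing factors $v_t$. Loadings are non-random, and $\mathcal F$ is the sigma-algebra generated by all the factors. Put
$$Q=\mathrm{diag}(I_{k_1},\sqrt T I_{k_2}),\qquad \gamma_i=(Q\beta_i;\mu_i),\qquad \tilde\lambda=\lambda+\bar F-EF_t .$$

Let $T_1,\dots,T_4$ be disjoint sets of $\tau=\lfloor T/4\rfloor$ dates, indexed cyclically. Let $\tilde F_t^{(j)}$ be $F_t$ minus its mean over $T_j$, and let $\hat\Sigma_j=\tau^{-1}\sum_{t\in T_j}\tilde F_t^{(j)}\tilde F_t^{(j)\prime}$. The researcher fixes $k_v\times k_F$ matrices $A_1,\dots,A_4$. With $\Sigma_F=\mathrm{var}(F_t)$, define
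$$\Phi_T=\sqrt T(\tilde\lambda-\lambda),\qquad \eta_{v,T}=\sqrt T\,\bar v,\qquad \eta_{j,T}=\frac1{\sqrt\tau}\sum_{t\in T_j}\Sigma_F^{-1}\tilde F_t^{(j)}v_t',$$
and write $\boldsymbol\eta_T=(\eta_{v,T},\eta_{1,T},\dots,\eta_{4,T})$.

**Assumption FACTORS.** The process $F_t$ is stationary with finite fourth moments, and $\hat\Sigma_j\to^p\Sigma_F>0$. Also $(\Phi_T,\boldsymbol\eta_T)\Rightarrow(\Phi,\boldsymbol\eta)$, where $\Phi\sim N(0,\Omega_F)$ and each $A_j(\eta_j-\eta_{j+1})$ is almost surely invertible.

**Assumption LOADINGS.** $\langle\gamma,\gamma\rangle\to\Gamma>0$, and $N^{-1}\sum_i\|\gamma_i\|^4$ is bounded.

**Assumption ERRORS.** Let $\rho(s,t)=N^{-1/2}\sum_ie_{is}e_{it}$, $S_t=N^{-1}\sum_ie_{it}^2$ and $W_t=N^{-1/2}\sum_i\gamma_ie_{it}$.

(i) Given $\mathcal F$, the vectors $e_t=(e_{it})_{i\le N}$ are independent over $t$ and have mean zero.

(ii) $E[(1+\|F_t\|^4)\rho(s,t)^2]$ is uniformly bounded for $s\ne t$.

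(iii) For each $j$,
$$\frac{\sqrt N}{\tau}\sum_{t\in T_j}\tilde F_t^{(j)}S_t\to^p0,\qquad \frac1\tau\sum_{t\in T_j}\tilde F_t^{(j)}\tilde F_t^{(j)\prime}S_t\to^p\Sigma_{SF^2}>0 .$$

(iv) $E[(1+\|F_t\|^2)\|W_t\|^2]$ is uniformly bounded.

### 2.2 Discussion of assumptions

These are AM's assumptions, with two conventions of their proof written out.

**Sub-samples.** AM state the time-series limits for the full sample. The proof of their Theorem 2 applies them, together with $\hat\Sigma_j\to^p\Sigma_F$, on each sub-sample. It also takes the $\eta_j$ to be independent and gaussian, which is not needed here.

**Invertibility.** That proof inverts both $A_j(\eta_j-\eta_{j+1})$ and the limiting second-moment matrix of the instruments. The condition $\Sigma_{SF^2}>0$ serves only to justify the second inversion. One may assume that invertibility directly instead.

## 3 The sample-split estimator

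### 3.1 Construction of the estimator

Let $\hat\beta_i^{(j)}$ be the OLS slope of $r_{it}$ on a constant and $F_t$ over $T_j$. Regression $j$ is the two-stage least squares (TSLS) regression of $\bar r_i$ on $x_i^{(j)}$ with instruments $z_i^{(j)}$, where
$$x_i^{(j)}=\big(\hat\beta_i^{(j)};\,A_j(\hat\beta_i^{(j)}-\hat\beta_i^{(j+1)})\big),\qquad z_i^{(j)}=\big(\hat\beta_i^{(j+2)};\,\hat\beta_i^{(j+2)}-\hat\beta_i^{(j+3)}\big).$$
Denote its residuals by $\hat\epsilon_i^{(j)}$. Its coefficient vector is $\langle\omega^{(j)},\bar r\rangle$, where, omitting $j$,
$$\omega_i=\big(\langle x,z\rangle\langle z,z\rangle^{-1}\langle z,x\rangle\big)^{-1}\langle x,z\rangle\langle z,z\rangle^{-1}z_i .$$
Let $J=(I_{k_F},0)$ and $p_i=\frac14\sum_jJ\omega_i^{(j)}\hat\epsilon_i^{(j)}$. The estimator and its variance estimator are
$$\hat\lambda_{4S}=\frac14\sum_{j=1}^4J\langle\omega^{(j)},\bar r\rangle,\qquad \hat\Sigma_{4S}=\hat\Sigma_{IV}+\frac{\hat\Omega_F}{T},\qquad \hat\Sigma_{IV}=\frac{\langle p,p\rangle}N,$$
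where $\hat\Omega_F\to^p\Omega_F$. The matrix $\hat\Sigma_{IV}$ is AM's $N^{-1}R'G^{-1}\hat\Sigma_0G^{-1}R$, multiplied out.

### 3.2 Idea of the proof

The idiosyncratic errors enter only through
$$\bar w_i=\sqrt T\,\bar e_i,\qquad w_{ij}=\frac{\sqrt T}{\tau}\sum_{t\in T_j}\Sigma_F^{-1}\tilde F_t^{(j)}e_{it}.$$
Let $\xi_i$ list all products of two entries taken from *different* vectors among $\gamma_i,\bar w_i,w_{i1},\dots,w_{i4}$, and put $\Xi=N^{-1/2}\sum_i\xi_i$. Both lemmas below hold under the assumptions of Section 2.

**Lemma 1.** *$\Xi=O_p(1)$, and $\langle w_j,w_j\rangle\to^p4\Sigma_u$, where $\Sigma_u=\Sigma_F^{-1}\Sigma_{SF^2}\Sigma_F^{-1}$.*

Call a random matrix *regular* if it equals $f(\boldsymbol\eta_T)+o_p(1)$ for a fixed measurable $f$ that is almost surely continuous at $\boldsymbol\eta$. Its *limit* is $f(\boldsymbol\eta)$. By the continuous mapping theorem, regularity is preserved by sums and products, and by inversion when the limit is almost surely invertible. The symbol $\mathcal L(a_i,b_i,\dots)$ denotes an array that is linear in the listed vectors, with regular coefficients that do not depend on $i$.

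**Lemma 2.** *Let $\theta=(\sqrt TQ^{-1}\tilde\lambda;\,\eta_{v,T})$. For each $j$ there is an invertible matrix $B=\begin{pmatrix}Q&*\\0&*\end{pmatrix}$ such that $g_i=Bx_i^{(j)}$ satisfies*
$$\sqrt T\,\bar r_i=\theta'g_i+\epsilon_i,\qquad g_i=\gamma_i+\mathcal L(w_{ij},w_{i,j+1}),\qquad \epsilon_i=\bar w_i+\mathcal L(w_{ij},w_{i,j+1}).$$

Thus $g_i$ is a noisy measurement of $\gamma_i$ from sub-samples $j$ and $j+1$. The instruments supply a second measurement from the other two sub-samples. The matrix $B$ is unobserved, which does no harm because TSLS is equivariant.

### 3.3 Consistency

Put $D=\sqrt{NT}\,Q^{-1}=\mathrm{diag}(\sqrt{NT}I_{k_1},\sqrt NI_{k_2})$. Subscripts 1 and 2 refer to the strong and weak components.

**Theorem 1.** *Under Assumptions FACTORS, LOADINGS and ERRORS,*
$$D(\hat\lambda_{4S}-\tilde\lambda)=\Psi\,\Xi \tag{2}$$
*for a regular matrix $\Psi$ whose limit $\Psi_0$ has full row rank. Consequently,*
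$$\sqrt T(\hat\lambda_{4S,1}-\lambda_1)=\sqrt T(\tilde\lambda_1-\lambda_1)+O_p(N^{-1/2})\Rightarrow N(0,\Omega_{F,11}),$$
$$\sqrt{\min\{N,T\}}\,(\hat\lambda_{4S,2}-\lambda_2)=O_p(1).$$

The last two displays are AM's Theorem 2.

## 4 Inference with the four-split estimator

**Assumption GAUSSIANITY.** (i) $\Xi\Rightarrow\xi\sim N(0,\Sigma_\xi)$. (ii) This convergence is joint with that in FACTORS, and $\xi$, $\Phi$, $\boldsymbol\eta$ are mutually independent.

**Assumption COVARIANCE.** $N^{-1}\sum_i\xi_i\xi_i'\to^p\Sigma_\xi$.

**Theorem 2.** *Suppose that the assumptions of Theorem 1 and GAUSSIANITY hold, and let $V=\Psi_0\Sigma_\xi\Psi_0'$.*

*(a) Along any sequence with $N/T\to c\in[0,\infty]$, the vector $\sqrt{\min\{N,T\}}(\hat\lambda_{4S,2}-\lambda_2)$ has a centered mixed gaussian limit, with conditional variance $\min\{1,1/c\}V_{22}+\min\{1,c\}\Omega_{F,22}$.*

*(b) If COVARIANCE also holds and $\Omega_F,\Sigma_\xi>0$, then, with no condition on $N/T$,*
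$$\hat\Sigma_{4S}^{-1/2}(\hat\lambda_{4S}-\lambda)\Rightarrow N(0,I_{k_F}).$$

This is AM's Theorem 3. Part (a) specifies $c$ because the limit depends on it. AM's proof of (b) inverts $\Omega_F$ and $V$, and the condition $\Sigma_\xi>0$ is used here only to ensure $V>0$.

AM list only part (i) of GAUSSIANITY. Their proof invokes part (ii) when it conditions on the $\eta$'s, and again when it combines the two sources of sampling error. That part does not follow from the other assumptions.

To see this, let $k_F=k_2=k_v=1$, $A_j=1$, $\lambda=0$ and $\gamma_i=(1;(-1)^i)$, with $N=T$ a multiple of four. Let $F_t$ be i.i.d., equal to $0$ with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. Let $e^0_{it}$ be i.i.d. $N(0,1)$ and independent of all factors.

**Example 1** ($\Phi$ depends on $\boldsymbol\eta$). Take $v_t=F_{t-1}$ and $e_{it}=e_{it}^0$.

**Example 2** ($\xi$ depends on $\boldsymbol\eta$). Take $v_t$ i.i.d. $N(0,1)$ and independent of the observed factors. When $F_t\neq0$, put $e_{it}=e^0_{it}$. When $F_t=0$, shift all $e^0_{it}$ by a common amount so that $c_t=N^{-1/2}\sum_ie_{it}$ is zero, with one exception. At the date $t^*$ with the largest $v_t$ among those with $F_t=0$, make $c_{t^*}=\varsigma\sqrt{T/2}\,\eta_{v,T}$, where $\varsigma$ is an independent random sign.

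Both examples satisfy every assumption except the independence in GAUSSIANITY(ii), on the sub-samples and on the full sample. In both, the limit law of the $t$-statistic has second moment strictly below one, so it is not $N(0,1)$.

## Appendix A: proofs

**Proof of Lemma 1.** Every entry of $\bar w_i$ or $w_{ij}$ has the form $y_i=T^{-1/2}\sum_ta_te_{it}$. The weights are $\mathcal F$-measurable and satisfy $|a_t|\le\kappa(1+\|F_t\|)$. Here $\kappa=O_p(1)$ is a constant times one plus the largest norm of a sub-sample mean of $F_t$. For two such entries $y_i$ and $y_i^*$,
$$\frac1{\sqrt N}\sum_i\gamma_iy_i=\frac1{\sqrt T}\sum_ta_tW_t,$$
$$\frac1{\sqrt N}\sum_iy_iy_i^*=\frac1T\sum_{s<t}(a_sa_t^*+a_ta_s^*)\rho(s,t)+\frac{\sqrt N}T\sum_ta_ta_t^*S_t .$$

Consider the sums involving $W_t$ and $\rho(s,t)$, with all weights divided by $\kappa$. Their summands have bounded second moments, by ERRORS(iv), ERRORS(ii) and the inequality $2x^2y^2\le x^4+y^4$. Distinct summands are orthogonal by ERRORS(i), because their product is linear in some $e_t$ that occurs in only one of them. Both normalized sums are therefore $O_p(1)$.

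The term involving $S_t$ is zero for entries from different sub-samples. By ERRORS(iii), it is $o_p(1)$ for the pair $\bar w_i,w_{ij}$, and it is $\sqrt N(4\Sigma_u+o_p(1))$ for the pair $w_{ij},w_{ij}$. ∎

**Proof of Lemma 2.** Model (1) gives the exact formulas
$$\sqrt T\,\bar r_i=\theta'\gamma_i+\bar w_i,\qquad \sqrt T(\hat\beta_i^{(j)}-\beta_i)=H_j\mu_i+\hat\Sigma_j^{-1}\Sigma_Fw_{ij}, \tag{3}$$
where $H_j=\sqrt{T/\tau}\,\hat\Sigma_j^{-1}\Sigma_F\eta_{j,T}$ is regular with limit $2\eta_j$. Solve for the loadings as if there were no noise:
$$m_i=[A_j(H_j-H_{j+1})]^{-1}\sqrt TA_j(\hat\beta_i^{(j)}-\hat\beta_i^{(j+1)}),\qquad b_i=\hat\beta_i^{(j)}-H_jm_i/\sqrt T .$$
Then $g_i=(Qb_i;m_i)$ equals $Bx_i^{(j)}$, with $B$ invertible and of the stated form.

By (3), both $m_i-\mu_i$ and $\sqrt T(b_i-\beta_i)$ are $\mathcal L(w_{ij},w_{i,j+1})$. Since $Q/\sqrt T$ converges, so is $g_i-\gamma_i$. Finally,
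$$\epsilon_i=\sqrt T\,\bar r_i-\theta'g_i=\bar w_i-\tilde\lambda'\sqrt T(b_i-\beta_i)-\eta_{v,T}'(m_i-\mu_i), \tag{4}$$
which has the required form. ∎

**Proof of Theorem 1.** Fix $j$ and omit it where possible. Rescaling the instruments does not change TSLS, so multiply their two blocks by $Q$ and $\sqrt T$. By (3),
$$z_i=\Lambda\gamma_i+\mathcal L(w_{i,j+2},w_{i,j+3}),\qquad \Lambda=\begin{pmatrix}I_{k_F}&QH_{j+2}/\sqrt T\\0&H_{j+2}-H_{j+3}\end{pmatrix}.$$
The matrix $\Lambda$ is regular, and its limit has full column rank by FACTORS. No noise vector appearing in $z_i$ appears in $g_i$ or $\epsilon_i$. Multiplying out therefore gives the central identity
$$z_i\,(g_i',\ \epsilon_i)=(\Lambda\gamma_i\gamma_i',\ 0)+\mathcal L(\xi_i). \tag{5}$$
In particular, $M=\langle z,g\rangle=\Lambda\Gamma+o_p(1)$ by Lemma 1.

By the same lemma, the sample second-moment matrix of $(\gamma_i;w_{i,j+2};w_{i,j+3})$ tends to $\mathrm{diag}(\Gamma,4\Sigma_u,4\Sigma_u)>0$. The limiting coefficient matrix of $z_i$ on this vector has full row rank, since its blocks on $Q\beta_i$ and $w_{i,j+3}$ are $(I;0)$ and $(0;-I)$. So $\langle z,z\rangle$ is regular with an invertible limit. Hence
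$$K=(M'\langle z,z\rangle^{-1}M)^{-1}M'\langle z,z\rangle^{-1}$$
is regular, and $KM=I$ gives $K\Lambda\to^p\Gamma^{-1}$.

Let $\hat\theta$ be the TSLS coefficient of $\sqrt T\bar r_i$ on $g_i$. By (5) and Lemma 1,
$$\hat\theta-\theta=K\langle z,\epsilon\rangle=O_p(N^{-1/2}).$$
Since $g_i=Bx_i$, we have $\omega_i=B'Kz_i$. Since also $JB'=QJ$,
$$J\omega_i=QJKz_i,\qquad D(J\langle\omega,\bar r\rangle-\tilde\lambda)=\sqrt NJ(\hat\theta-\theta),\qquad \sqrt T\hat\epsilon_i=\epsilon_i-g_i'(\hat\theta-\theta). \tag{6}$$

Averaging over $j$ yields $D(\hat\lambda_{4S}-\tilde\lambda)=N^{-1/2}\sum_i\psi_i$, where, by (5),
$$\psi_i=\frac14\sum_jJK^{(j)}z_i^{(j)}\epsilon_i^{(j)}=\Psi\xi_i$$
with $\Psi$ regular. This is (2). The block of $\Psi$ multiplying $\gamma_i\bar w_i$ is $\frac14\sum_jJK^{(j)}\Lambda^{(j)}\to^pJ\Gamma^{-1}$, so $\Psi_0$ has full row rank. The remaining claims follow from $\Psi\Xi=O_p(1)$ and
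$$\hat\lambda_{4S}-\lambda=D^{-1}\Psi\Xi+\Phi_T/\sqrt T. \tag{7}$$
∎

**Proof of Theorem 2.** By continuous mapping, $(\Psi\Xi,\Phi_T,\Psi)\Rightarrow(Y,\Phi,\Psi_0)$ with $Y=\Psi_0\xi$. Given $\boldsymbol\eta$, and hence given $V$, the vectors $Y$ and $\Phi$ are independent with laws $N(0,V)$ and $N(0,\Omega_F)$. Part (a) now follows from (7).

For (b), put $\hat\psi_i=\sqrt TQ^{-1}p_i$, so that $\hat V=D\hat\Sigma_{IV}D=\langle\hat\psi,\hat\psi\rangle$. By (6), $\psi_i-\hat\psi_i$ is the average over $j$ of $JKz_ig_i'(\hat\theta-\theta)$. So (5) gives
$$\|\hat\psi_i-\psi_i\|\le O_p(N^{-1/2})\,(\|\gamma_i\|^2+\|\xi_i\|),$$
where the first factor does not depend on $i$. The mean square of this bound is $O_p(1/N)$ by LOADINGS and COVARIANCE. By the Cauchy–Schwarz inequality,
$$\hat V=\langle\psi,\psi\rangle+o_p(1)=\Psi\Sigma_\xi\Psi'+o_p(1). \tag{8}$$

Thus $(\Psi\Xi,\Phi_T,\hat V,\hat\Omega_F)\Rightarrow(Y,\Phi,V,\Omega_F)$ with $V>0$, and the statistic in (b) is a function of these four quantities. By Skorokhod's theorem, weakly convergent random vectors have copies, with the same laws, that converge almost surely (Billingsley, 1999, Theorem 6.7). Pass to such copies and set
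$$\Sigma_*=D^{-1}VD^{-1}+\Omega_F/T,\qquad R_1=\Sigma_*^{-1/2}D^{-1},\qquad R_2=\Sigma_*^{-1/2}/\sqrt T .$$
Then $R_1VR_1'+R_2\Omega_FR_2'=I$. So $U=R_1Y+R_2\Phi$ is exactly $N(0,I)$ for every $N$ and $T$, and $R_1$, $R_2$, $U$ are bounded along almost every path. Hence, almost surely,
$$\Sigma_*^{-1/2}(\hat\lambda_{4S}-\lambda)=U+o(1),\qquad \Sigma_*^{-1/2}\hat\Sigma_{4S}\Sigma_*^{-1/2}=R_1\hat VR_1'+R_2\hat\Omega_FR_2'\to I .$$

It remains to match the square roots. Let $P=\Sigma_*^{-1/2}\hat\Sigma_{4S}^{1/2}$, so that $PP'\to I$. As a product of two positive definite matrices, $P$ has positive eigenvalues. They lie between its extreme singular values, so they tend to one. Therefore
$$\mathrm{tr}\,(P-I)(P-I)'=\mathrm{tr}\,PP'-2\,\mathrm{tr}\,P+k_F\to0 .$$
It follows that $\hat\Sigma_{4S}^{-1/2}(\hat\lambda_{4S}-\lambda)=P^{-1}(U+o(1))=U+o(1)$. ∎

**Verification of the examples.** This is not used in the proofs above.

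*The assumptions.* LOADINGS holds with $\Gamma=I_2$. FACTORS follows from the central limit theorem for 1-dependent sequences, with $\Omega_F=1$ and with $\eta_v,\eta_1,\dots,\eta_4$ i.i.d. $N(0,1)$. In Example 1, $\Phi=\eta_v$. In Example 2, $\Phi$ is independent of $\boldsymbol\eta$.

For the errors $e^0_{it}$, ERRORS is immediate. Given $\mathcal F$, the variables $\bar w_i$ and $w_{ij}$ are independent centered gaussians with variances $1$ and $4\hat\Sigma_j$. So GAUSSIANITY(i) and COVARIANCE hold with a diagonal $\Sigma_\xi>0$, and $\xi$ is independent of $(\Phi,\boldsymbol\eta)$. This covers Example 1.

In Example 2, ERRORS(i) holds by construction. Exchangeability of dates gives $Ec_t^2\le3/2$. Only one date is exceptional, so $Ec_s^2c_t^2\le3$ for $s\neq t$. These bounds give (ii) and (iv). The shifts change the $S_t$ by a total of $O_p(1)$ in absolute value, which preserves (iii).

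The shifts move all $\bar w_i$ by a common $O_p(N^{-1/2})$. They move all $w_{ij}$ by a common $O_p((NT)^{-1/2})$, because $\tilde F_t^{(j)}=O_p(T^{-1/2})$ when $F_t=0$. So COVARIANCE is preserved, and only one entry of $\Xi$ changes in the limit:
$$\frac1{\sqrt N}\sum_i\bar w_i=\frac1{\sqrt T}\sum_{t:F_t\ne0}c_t+\frac{\varsigma\eta_{v,T}}{\sqrt2}\Rightarrow\frac{Z+\varsigma\eta_v}{\sqrt2}.$$
By the central limit theorem over $i$ given $\mathcal F$, the variable $Z$ is standard gaussian, and $Z$, $\varsigma$, $\Phi$, $\boldsymbol\eta$ and the other entries of $\xi$ are independent. The marginal law of $\xi$ is therefore unchanged.

*The limit law.* Equations (7) and (8) do not use GAUSSIANITY(ii). So the $t$-statistic converges to $t_\infty=(\Psi_0\xi+\Phi)/\sqrt{V+1}$. The coefficient of $\gamma_{i1}\bar w_i$ in $\Psi_0$ is one, and hence
$$E(t_\infty^2\mid\boldsymbol\eta)=1+\alpha\,\frac{\eta_v^2-1}{V+1},$$
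with $\alpha=1$ in Example 1 and $\alpha=1/2$ in Example 2.

Put $d_j=\eta_j-\eta_{j+1}$. With its limiting coefficients, (4) reads $\epsilon_i=\bar w_i-\eta_v(w_{ij}-w_{i,j+1})/(2d_j)$. The limiting coefficients of $Kz_i$ do not involve $\eta_v$. Since $\Sigma_\xi$ is diagonal, $V=a+b\eta_v^2$, where $a,b\geq 0$ depend only on $\eta_1,\dots,\eta_4$.

The coefficient of $\gamma_{i1}w_{ij}$ in $\Psi_0$ is $\eta_v(d_{j-1}^{-1}-d_j^{-1})/8$. The $d_j$ are nonzero and sum to zero, so they are not all equal, and $b>0$. Given $\eta_1,\dots,\eta_4$, the weight $1/(V+1)$ is thus strictly decreasing in $\eta_v^2$, while $\eta_v^2-1$ has mean zero. Their product has negative mean, so $Et_\infty^2<1$. ∎
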